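# Barrier and Penalty Methods with Convergent Primal and Dual Trajectories in Convex Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex programming problems with a Slater point and a nonempty bounded optimality region are considered. Among the separable barrier and penalty methods with differentiable, strictly convex, decreasing kernels, we determine exactly those for which the constraint values along the primal trajectory and the multipliers along the dual trajectory converge on every such problem. The criterion is termed "balance". When it fails, divergence already occurs on a continuously differentiable problem with at most two variables and three constraints.

Every method of the classical forms $r\theta(g_i)$ and $r\theta(g_i/r)$ in this class diverges, primally or dually, on some $C^\infty$ problem. The barrier $r^2/g_i-2r\sqrt{g_i}$, however, is balanced. Its limits are maximally complementary and are identified without differentiability or strict complementarity. The primal points themselves converge if no optimal segment leaves all constraint values constant. For linear objectives and self-concordant constraints, suitable balanced trajectories can be followed within the usual number of Newton steps, up to a factor that grows arbitrarily slowly.

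**Keywords:** analytic center, barrier function, convex programming, dual trajectory, interior point method, penalty function, SUMT.

## 1. Introduction

Let $C\subseteq R^n$ be closed and convex. Let $f$ be convex and $g_1,\dots,g_m$ concave, all continuous on $C$, and write $g=(g_1,\dots,g_m)^T$. We call the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad g(x)\ge 0,\ x\in C \tag{1.1}$$

"*admissible*" if there is a Slater point $\hat x\in C$, $g(\hat x)>0$, and the optimality region $X^*$ is nonempty and bounded. With $t^*$ the optimal value, the dual optimality region

$$U^*=\{u\ge0:\ f(x)-u^Tg(x)\ge t^*\text{ for all }x\in C\} \tag{1.2}$$

is then nonempty, convex and compact.

The Sequential Unconstrained Minimization Technique (SUMT) of Fiacco and McCormick [7] and its relatives minimize over $C$ a function

$$L(x,r)=f(x)+\sum_{i=1}^m\theta_r[g_i(x)] \tag{1.3}$$

and let $r>0$ tend to zero. We admit any "*kernel family*" $\theta_r$, by which we mean the following.

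(1.4) *Each $\theta_r$ is differentiable on an open interval $I_r\supseteq(0,\infty)$, and $V_r=-\theta_r'$ is a decreasing bijection of $I_r$ onto $(0,\infty)$. The inverses $S_r=V_r^{-1}$ satisfy $S_r(u)\to0$ as $r\to0$ for every $u>0$.*

It follows that $V_r(s)\to0$ for every $s>0$. A kernel is given its limiting value at a finite endpoint of $I_r$, and the value $+\infty$ beyond. No continuity in $r$ is required, and $r$ may range over a sequence.

The definition includes the logarithmic and inverse barriers, which have the form $r\theta(s)$. It includes the exponential penalty and the modified barriers, which have the form $r\theta(s/r)$. It excludes kernels that are not strictly convex, such as the exterior quadratic penalty.

For small $r$ there is a minimizer $x(r)$ of (1.3), and the vectors

$$s(r)=g[x(r)],\qquad u_i(r)=V_r[s_i(r)] \tag{1.5}$$

do not depend on its choice (Section 2). The second is the "*dual trajectory*". Since the kernels see $x$ only through $g(x)$, we measure primal convergence by $s(r)$. The "*primal trajectory*" $x(r)$ itself will converge if, in addition,

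(1.6) *$X^*$ contains no segment of positive length on which $g$ is constant.*

This holds, for instance, if the constraints include a bound on each variable.

In linear programming, both logarithmic trajectories converge to analytic centers (Megiddo [13], Adler and Monteiro [1]). McLinden [12] treated monotone problems under strict complementarity. McCormick and Witzgall [11] asked whether the two limits exist in convex programming and how they can be described. They settled the primal question under "rank-integrity". Assuming primal convergence, they settled the dual one for linear constraints and for bounded $(x(r)-x^*)/r$. Their examples show that either limit can differ from the analytic center.

Later convergence results mostly restrict the problem as well. Monteiro and Zhou [14] assume analytic data. Auslender, Cominetti and Haddou [3] obtain both limits for a wide class of kernels in linear programming. Cominetti [6] and Champion [5] obtain primal limits under structural conditions on the functions. Iusem, Svaiter and da Cruz Neto [9] obtain primal limits for barriers that stay finite on the boundary. On the negative side, Gilbert, Gonzaga and Karas [8] constructed oscillating logarithmic trajectories with $C^\infty$ data, and Bolte and Pauwels [4] a Legendre function on a square with a divergent central path.

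Here we leave the problem free and ask about the method. A kernel family is "*convergent*" if $s(r)$ and $u(r)$ converge for every admissible problem. Are there convergent families, and which are they?

The answer lies in the curves $u=V_r(s)$, which approach the two nonnegative half-axes. A family is convergent if and only if three things hold:

- Each arm of the curve has, after scaling, a strictly decreasing limiting shape.
- The two arms approach their axes at the same order.
- The product $su$ is of smaller order near the corner.

Neither classical form meets all three requirements, whatever $\theta$ is. They are met by

$$L(x,r)=f(x)+\sum_{i=1}^m\left(\frac{r^2}{g_i(x)}-2r\sqrt{g_i(x)}\right), \tag{1.7}$$

whose limits maximize $\sum\sqrt{g_i(x)}$ on $X^*$ and $\sum\sqrt{u_i}$ on $U^*$. Convergence is lost if $r^2$ is replaced by any other positive power of $r$.

The sufficiency proof combines two known ideas. One is the monotonicity inequality used in [12]. The other is selection by a vanishing regularizer (Attouch [2]; see Zhao and Li [17] for primal-dual Tikhonov terms). Indeed, (1.7) results from adding $2r\sum(\sqrt{u_i}-\sqrt{g_i})$ to the Lagrangian and maximizing over $u$. The main new point is the converse: every convergent family must act asymptotically in this way.

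Section 2 introduces centers of the optimality regions, and Section 3 constructs counterexamples. Balance is defined in Section 4, proved sufficient in Section 5 and proved necessary in Section 6. The last two sections give a nonseparable barrier of the classical form and a path-following method.

## 2. Centers of the Optimality Regions

All problems are admissible from now on. Limits and order symbols refer to $r\to0$, and $a_r\asymp b_r$ means that both ratios stay bounded. We first establish the customary properties of trajectories in the generality of (1.4).

(2.1) *For small $r$, $L(\cdot,r)$ attains its minimum. Points that minimize it up to an error $o(1)$ stay bounded and accumulate only in $X^*$.*

**Proof:** Add constants so that $\theta_r[S_r(1)]=0$. For fixed $u>0$,

$$|\theta_r[S_r(u)]|\le\max(1,u)\,|S_r(u)-S_r(1)|\to0.$$

The tangent at $S_r(u)$ therefore gives $\theta_r(s)\ge-us-o(1)$ uniformly in $s$. Let $K$ exceed all components of some $u^*\in U^*$, and put

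$$P_\delta=f+\sum_i\max(-\delta g_i,-Kg_i).$$

For each $\delta>0$, we have $L(\cdot,r)\ge P_\delta-o(1)$ uniformly on $C$. By (1.2), $P_0\ge t^*$, with equality exactly on $X^*$. At each fixed Slater point, $L(x,r)\le f(x)$ for small $r$, and Slater points come arbitrarily close to $X^*$.

Take a ball with $X^*$ in its interior. Choosing $\delta$ small, we find $\epsilon>0$ such that, for small $r$, $L\ge t^*+\epsilon$ at the points of $C$ on its boundary, while $L\le t^*+\epsilon/2$ at a Slater point inside. By convexity, $L\ge t^*+\epsilon$ outside the ball. Lower semicontinuity yields a minimizer, and $\limsup\min L\le t^*$. Thus near-minimizers stay in the ball. Their accumulation points satisfy $P_\delta\le t^*$ for all $\delta>0$, whence $P_0\le t^*$. $\square$

(2.2) *A point $x$ minimizes $L(\cdot,r)$ if and only if all $s_i=g_i(x)$ lie in $I_r$ and $x$ minimizes $f-u^Tg$ on $C$, where $u_i=V_r(s_i)$. All minimizers give the same vector $s$.*

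**Proof:** Sufficiency follows from the tangent inequalities for $\theta_r$. Conversely, let $x$ be a minimizer. The slope of $\theta_r$ at a finite endpoint is infinite. If some $s_i$ were that endpoint, a short move towards $\hat x$ would lower $L$. So $s_i\in I_r$. For $x'\in C$ and $0\le\tau\le1$,

$$L(x,r)\le f(x)+\tau[f(x')-f(x)]+\sum_i\theta_r\big(s_i+\tau[g_i(x')-s_i]\big).$$

Differentiation at $\tau=0$ gives the assertion on $f-u^Tg$. Finally, two minimizers with different $s$ would have a strictly better midpoint. $\square$

(2.3) *The dual trajectory stays bounded and accumulates only in $U^*$.*

**Proof:** By (2.2), $\sum_i u_i[g_i(\hat x)-s_i]\le f(\hat x)-f[x(r)]$. Terms with $s_i\ge g_i(\hat x)/2$ tend to zero, since $s$ is bounded and $u_i\le V_r[g_i(\hat x)/2]$. Every other term is at least $u_ig_i(\hat x)/2$. So $u(r)$ is bounded. At a joint accumulation point $(\bar x,\bar u)$, $g_i(\bar x)>0$ implies $\bar u_i=0$. The limit of (2.2) is then $f-\bar u^Tg\ge t^*$. $\square$

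For $x^*\in X^*$ and $u^*\in U^*$, add (2.2), tested at $x^*$, to (1.2), tested at $x(r)$. As $u^{*T}g(x^*)=0$, this gives the monotonicity inequality

$$[s(r)-g(x^*)]^T[u(r)-u^*]\ge0. \tag{2.4}$$

Following [11], let $N$ be the set of indices for which $g_i$ is positive somewhere on $X^*$, and $M$ the set for which $u_i$ is positive somewhere on $U^*$. These sets are disjoint. Averaging yields $x^\circ\in X^*$ and $u^\circ\in U^*$ with $g_i(x^\circ)>0$ for all $i\in N$ and $u_i^\circ>0$ for all $i\in M$.

Let $\varphi,\psi$ be finite and strictly convex on $(0,\infty)$, with $\varphi$ decreasing. Extend both to $0$ by their limits, which may be $+\infty$. We define "*$\varphi$-centers*" and the "*$\psi$-center*" as the minimizers of

$$\Phi(x)=\sum_{i\in N}\varphi[g_i(x)]\ \text{ on }X^*,\qquad \Psi(u)=\sum_{i\in M}\psi(u_i)\ \text{ on }U^*. \tag{2.5}$$

They exist by compactness. By strict convexity the $\psi$-center is unique, and the $\varphi$-centers form a convex set on which $g$ is constant. Under (1.6) that set is a point.

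If $\varphi$ and $\psi$ have slope $-\infty$ at $0$, a short move towards $(x^\circ,u^\circ)$ shows that the centers are "*maximally complementary*": $g_i>0$ for all $i\in N$ and $u_i>0$ for all $i\in M$.

Analytic centers correspond to $\varphi=\psi=-\ln$. Other centers are needed because no method that depends continuously on the data can always find the analytic one.

(2.6) *Let $C=[0,1]^2$ and $g=(x_1,1-x_1,x_2)^T$. No sequence of maps $f\mapsto x^k(f)$, each continuous in the uniform norm, converges to the analytic center of $X^*$ for every continuous convex $f$.*

**Proof:** The continuous convex $f\ge0$ that vanish on the edge $x_2=0$ form a complete metric space. Let $f$ belong to it, and let $\delta>0$. For $f+\delta x_2$ the optimality region is that edge, and the analytic center has $x_1=1/2$. For

$$\max(f-\delta,0)+\delta\max(x_2-\epsilon x_1,0)$$

with $\epsilon>0$ small, it is the triangle $x_2\le\epsilon x_1$. The analytic center then maximizes $x_1^2(1-x_1)$, so $x_1=2/3$. Thus its first coordinate is nowhere continuous on this space. But a pointwise limit of continuous real functions on a complete metric space has a point of continuity (Baire; see [10], Section 24). $\square$

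## 3. Counterexamples to Primal and Dual Convergence

As in [4] and [8], oscillation is produced by prescribing convex data on a sequence of ever smaller scales. One interpolation result serves both the primal and the dual purpose.

(3.1) *Let $0<y_k,p_k\le1$, with $y_{k+1}\le y_k/8$ and $p_{k+1}\le p_k/8$, and let $|c_k|\le y_kp_k/16$. There is a convex $C^1$ function $G\ge0$ on $R^2$ whose value and gradient on $[-1,1]\times\{y_k\}$ agree with those of*

$$\ell_k(x)=c_kx_1+p_k(x_2-y_k/2),\qquad k=1,2,\dots$$

*If $p_k\le y_k^k$ for all $k$, then $G$ can be taken $C^\infty$.*

**Proof:** Fix a convex $C^\infty$ function $\chi$ with $\chi(t)=\max(t,0)$ for $|t|\ge1$. Put $e_k=y_kp_k$, $\Delta_k=\ell_k-\ell_{k+1}$, and

$$G=\sum_k\frac{e_k}8\,\chi\!\left(\frac{8\Delta_k}{e_k}\right).$$

The terms are convex and nonnegative, and the series converges locally uniformly. Since $\|\nabla\Delta_k\|\le2p_k$, the derivatives of order $j\ge1$ of the $k$-th term are uniformly $O(p_ky_k^{1-j})$. This proves both smoothness claims.

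Let $|x_1|\le1$. Then

$$\Delta_k\ge\left(\tfrac78-\tfrac12-\tfrac18\right)e_k>\tfrac18e_k\quad\text{if }x_2\ge y_k,$$

$$\Delta_k\le\left(\tfrac18-\tfrac{63}{128}+\tfrac18\right)e_k<-\tfrac18e_k\quad\text{if }x_2\le y_{k+1}.$$

At $x_2=y_j$, the terms with $k<j$ therefore vanish and those with $k\ge j$ equal $\Delta_k$, in value and gradient. The sum telescopes to $\ell_j$. $\square$

An "*approach sequence*" of a kernel family consists of parameters $r_k\to0$ and scalar pairs $(s_k,u_k)\to(s_*,u_*)$ with $u_k=V_{r_k}(s_k)$. By (1.4), $s_*,u_*\ge0$ and $s_*u_*=0$. Its "*excess*" is

$$e_k=(s_k-s_*)(u_k-u_*).$$

It is "*flat*" if $|u_k-u_*|\le|s_k-s_*|^k$ for large $k$. For fixed $0<a<b$, the positive quantities

$$D_r=V_r(a)-V_r(b),\qquad D_r=S_r(a)-S_r(b)$$

are called a "*primal drop*" and a "*dual drop*", respectively. A "*test problem*" is an admissible problem with $C=R^n$, $n\le2$, $m\le3$, continuously differentiable functions, and injective $g$.

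(3.2) *Suppose an approach sequence satisfies $e_k\ge\kappa D_{r_k}$ for large $k$, where $\kappa>0$ and $D$ is a primal (dual) drop. Then there is a test problem on which $s(r)$ (respectively $u(r)$) diverges. If the sequence is flat, the problem can be taken $C^\infty$.*

**Proof:** Cut $[a,b]$ into at least $16b/\kappa$ equal parts. Along a subsequence, one fixed part has the smallest drop. Renaming that part $[a,b]$, we obtain $e_k\ge16\,bD_{r_k}$.

Put $y_k=|s_k-s_*|$ and $p_k=|u_k-u_*|$. Pass to a further subsequence on which $s_k-s_*$ and $u_k-u_*$ have a fixed common sign $\sigma$, and $y_k,p_k$ are as in (3.1). Flatness is preserved. In both constructions,

$$g_3(x)=s_*+\sigma x_2,\qquad f_0(x)=u_*g_3(x)+\chi(\sigma x_2-2).$$

At $x_2=y_k$ we have $g_3=s_k$ and

$$\frac{\partial}{\partial x_2}\,[f_0-u_kg_3]=\sigma(u_*-u_k)=-p_k. \tag{3.3}$$

*Primal drop.* Let $h=(b-a)/2$, and take $G$ from (3.1) with $c_k=-(-1)^khD_{r_k}$. Consider

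$$f=f_0+G,\qquad g_1=\frac{a+b}2+hx_1,\qquad g_2=\frac{a+b}2-hx_1.$$

At $x=((-1)^k,y_k)$, the pair $(g_1,g_2)$ is $(b,a)$ for even $k$ and $(a,b)$ for odd $k$. The $x_1$-derivative of $L(\cdot,r_k)$ there is $c_k+(-1)^khD_{r_k}=0$. The $x_2$-derivative vanishes by (3.3). So this point is $x(r_k)$, and $s_1(r_k)$ alternates between $a$ and $b$.

*Dual drop.* Take $G$ with $c_k=(-1)^k(a+b)D_{r_k}/2$, and consider

$$f=f_0+(a+b)x_1,\qquad g_1=x_1-\frac{G(1,x_2)}{a+b},\qquad g_2=x_1-\frac{G(-1,x_2)}{a+b}.$$

At $x_2=y_k$ we have $g_2-g_1=(-1)^kD_{r_k}$. Hence $x_1$ can be chosen so that $(g_1,g_2)$ is $(S_{r_k}(b),S_{r_k}(a))$ for even $k$, and the reversed pair for odd $k$. The first two multipliers are then $(b,a)$ or $(a,b)$. Their sum is $a+b$, so the $x_1$-derivative of $L$ vanishes. They contribute $p_k$ to the $x_2$-derivative, which cancels (3.3). So this point is $x(r_k)$, and $u_1(r_k)$ alternates.

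In both problems $g$ is injective, a Slater point exists, and $f$ has bounded level sets on the feasible set. $\square$

(3.4) *Let $D$ be a primal (dual) drop and $c>0$. If $V_r(c)/D_r$ is unbounded, then $s(r)$ (respectively $u(r)$) diverges on a $C^\infty$ test problem. If $|S_r(c)|/D_r$ is unbounded, it diverges on a test problem.*

**Proof:** In the first case, choose $r_k\to0$ with $V_{r_k}(c)\ge kD_{r_k}$ and $V_{r_k}(c/2)\le k^{-k}$. Then $s_k=c/2+1/k$ defines a flat approach sequence with limit $(c/2,0)$.

In the second case, choose $r_k\to0$ with $|S_{r_k}(c)|\ge kD_{r_k}$ and $S_{r_k}(c)$ of fixed sign. For the positive sign, take $u_k=c/2+1/k$, with limit $(0,c/2)$. For the negative sign, take $u_k=2c-1/k$, with limit $(0,2c)$.

In each case monotonicity gives $e_k\ge D_{r_k}$ for large $k$, and (3.2) applies. $\square$

## 4. Balance

(4.1) A kernel family is "*balanced*" if there are scales $\alpha_r,\beta_r>0$ and finite, strictly convex "*profiles*" $\varphi,\psi$ on $(0,\infty)$ such that:

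(i) for all $0<a<b$,

$$\frac1{\alpha_r}\int_a^bV_r(s)\,ds\to\varphi(a)-\varphi(b),\qquad\frac1{\beta_r}\int_a^bS_r(u)\,du\to\psi(a)-\psi(b);$$

(ii) $\alpha_r\asymp\beta_r$;

(iii) every approach sequence with limit $(0,0)$ satisfies $\limsup s_ku_k/\alpha_{r_k}\le0$.

The profile $\varphi$ is then decreasing, and $\alpha_r\to0$. Moreover,

(4.2) *in a balanced family every drop is bounded below by a positive multiple of $\alpha_r$ for small $r$.*

**Proof:** Let $c$ be the midpoint of $[a,b]$. Then $(c-a)[V_r(a)-V_r(b)]\ge\int_a^cV_r-\int_c^bV_r$. After division by $\alpha_r$, the right side tends to $\varphi(a)-2\varphi(c)+\varphi(b)>0$. Dual drops are treated alike, using (ii). $\square$

The logarithmic kernel has $su=r$. It satisfies (i) and (ii) and fails only (iii). The next family repairs this defect.

(4.3) *Let $\alpha_r,\beta_r>0$ tend to zero. The family $\theta_r(s)=\beta_r^2/s-2\alpha_r\sqrt s$ is balanced if and only if $\alpha_r\asymp\beta_r$. In that case $\varphi(t)=\psi(t)=-2\sqrt t$.*

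**Proof:** Here $V_r(s)=\beta_r^2/s^2+\alpha_r/\sqrt s$. Let $\alpha_r\asymp\beta_r$. Then $V_r(s)/\alpha_r\to s^{-1/2}$. Also $V_r(\beta_rt)\to t^{-2}$, whence $S_r(u)/\beta_r\to u^{-1/2}$. These functions are monotone, so (i) follows. Condition (iii) follows from

$$su=\beta_r^2/s+\alpha_r\sqrt s\le\beta_r\sqrt u+\alpha_r\sqrt s.$$

Conversely, since $V_r$ and $S_r$ are positive, balance and (4.2) force $V_r(1)\asymp S_r(1)$. This reads $\alpha_r+\beta_r^2\asymp\beta_r+\alpha_r^2$, which implies $\alpha_r\asymp\beta_r$. $\square$

## 5. Limits of Balanced Trajectories

We need an elementary fact about convex functions of one variable.

(5.1) *Let convex functions $h_k$, defined on intervals containing $(0,\infty)$, converge on $(0,\infty)$ to a finite function $h$. Put $h(0)=h(0+)$. If points $t_k$ in their domains tend to $t\ge0$, then $\liminf h_k(t_k)\ge h(t)$.*

**Proof:** Extrapolating the secant through $t+\delta$ and $t+2\delta$ gives $\liminf h_k(t_k)\ge2h(t+\delta)-h(t+2\delta)$. If $h(t)$ is finite, let $\delta\to0$. Otherwise $t=0$ and $h$ decreases near $0$, so the bound is at least $h(\delta)\to\infty$. $\square$

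(5.2) **Theorem 1:** *Let the kernel family be balanced and problem (1.1) admissible. Then:*

(i) *$u(r)$ converges to the $\psi$-center of $U^*$.*

(ii) *Every accumulation point of $x(r)$ is a $\varphi$-center of $X^*$. Thus $s(r)$ converges, and under (1.6) so does $x(r)$.*

(iii) *The same holds for points $\tilde x(r)$ with $g_i[\tilde x(r)]\in I_r$ that minimize $L(\cdot,r)$ up to an error $o(\alpha_r)$, and for their multipliers $V_r(g_i[\tilde x(r)])$.*

**Proof:** By (2.1), (2.3) and (4.1.ii), any sequence $r\to0$ has a subsequence along which

$$x(r)\to\bar x\in X^*,\qquad u(r)\to\bar u\in U^*,\qquad\beta_r/\alpha_r\to\lambda\in(0,\infty).$$

Let $(x^*,u^*)\in X^*\times U^*$ be maximally complementary, and put $s^*=g(x^*)$. Let $\eta_r$ be a primitive of $-S_r$; it is convex. We estimate the terms of (2.4) separately.

For $i\in N$ we have $u_i^*=0$, and convexity gives

$$(s_i-s_i^*)u_i\le\theta_r(s_i^*)-\theta_r(s_i).$$

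For $i\in M$ we have $s_i^*=0$, and

$$s_i(u_i-u_i^*)\le\eta_r(u_i^*)-\eta_r(u_i).$$

For any other index the term is $s_iu_i$ with $(s_i,u_i)\to(0,0)$, so (4.1.iii) applies. Divide (2.4) by $\alpha_r$ and take upper limits. By (4.1.i) and (5.1),

$$\Phi(\bar x)+\lambda\Psi(\bar u)\le\Phi(x^*)+\lambda\Psi(u^*).$$

For an arbitrary optimal pair, apply this to $(1-\tau)(x^*,u^*)+\tau(x^\circ,u^\circ)$, use convexity, and let $\tau\to0$. So $(\bar x,\bar u)$ minimizes $\Phi+\lambda\Psi$ on the product $X^*\times U^*$. Each component is therefore a center, whatever $\lambda$ is. This proves (i) and (ii).

For (iii), write $\tilde s,\tilde u$ for the values belonging to $\tilde x$. By (2.2), $L(\tilde x,r)-L[x(r),r]\ge\sum_iA_i$, where

$$A_i=\int_{s_i}^{\tilde s_i}[u_i-V_r(t)]\,dt=\int_{u_i}^{\tilde u_i}[S_r(v)-\tilde s_i]\,dv\ge0.$$

Thus $A_i=o(\alpha_r)$. Suppose $(\tilde s_i,\tilde u_i)$ does not tend to the limit $p$ of $(s_i,u_i)$. Along a subsequence, the arc of the curve $u=V_r(s)$ between these two points then contains points tending to some $p'\ne p$. Both $p$ and $p'$ are nonnegative. So the arc eventually covers a fixed interval $[a,b]\subset(0,\infty)$ of $s$-values or of $u$-values.

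In the corresponding integral, the absolute value of the integrand on one half of $[a,b]$ is at least the drop over the other half. By (4.2), this contradicts $A_i=o(\alpha_r)$. Hence $\tilde s,\tilde u$ have the same limits as $s,u$. By (2.1), $\tilde x(r)$ is bounded and its accumulation points are optimal. They have the constraint values of a $\varphi$-center, so they are $\varphi$-centers. $\square$

By (4.3), the theorem applies to (1.7), and the limits are maximally complementary. The three counterexamples of [11] then behave as follows.

| Problem in [11] | Quantity | Logarithmic limit | Limit for (1.7) |
|---|---|---|---|
| (3.4) | $x$ | $(6/5,\,0)$ | $(1,\,0)$ |
| (3.5) | $x$ | $(1/\sqrt2,\,0)$ | $(1,\,0)$ |
| (7.3) | $u$ | $(0,\,2/5,\,3/5)$ | $(0,\,1/2,\,1/2)$ |

In these three cases the new limit happens to be the analytic center.

## 6. Characterizing Convergent Families

(6.1) **Theorem 2:** *For a kernel family (1.4), the following are equivalent:*

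(a) *$s(r)$ and $u(r)$ converge on every admissible problem;*

(b) *$x(r)$ and $u(r)$ converge on every test problem;*

(c) *the family is balanced.*

**Proof:** Theorem 1 shows that (c) implies (a). By (2.1) and the injectivity of $g$, (a) implies (b). Assume (b).

*The scales.* By (3.4), $V_r(c)=O(D_r)$ and $|S_r(c)|=O(D_r)$ for every $c>0$ and every drop $D$. Each drop is a difference of such values, so any two drops are of the same order. Put

$$\alpha_r=\int_1^2V_r,\qquad\beta_r=\int_1^2S_r-\int_2^3S_r.$$

Then

$$V_r(2)-V_r(3)\le\alpha_r\le V_r(1),\qquad\tfrac12[S_r(3/2)-S_r(2)]\le\beta_r\le S_r(1)-S_r(3).$$

Both scales thus have the common order of the drops, which proves (4.1.ii). A violation of (4.1.iii) would now yield a divergent test problem by (3.2).

*Subsequential profiles.* With $\eta_r'=-S_r$ as before, the convex functions

$$[\theta_r-\theta_r(1)]/\alpha_r,\qquad[\eta_r-\eta_r(1)]/\beta_r$$

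have derivatives that stay bounded on each compact subinterval of $(0,\infty)$. Every sequence $r\to0$ therefore has a subsequence along which they converge to convex functions $\varphi,\psi$. These satisfy

$$\varphi(1)=\psi(1)=0,\qquad\varphi(2)=-1,\qquad\psi(3)-2\psi(2)=1. \tag{6.2}$$

If either were affine on an interval, the derivatives would converge to a constant in its interior, and some drop would be $o(\alpha_r)$. So both are strictly convex. Along the subsequence the family is balanced, and Theorem 1 applies to it.

*Uniqueness of the profiles.* Let $\tilde\varphi,\tilde\psi$ come from another subsequence. By (b) and Theorem 1, both pairs define the same centers on every test problem. Let $E$ be the set of points at which all four functions are differentiable and $\psi'\ne0$. Its complement in $(0,\infty)$ is countable, and $\varphi'<0$ on $E$. Let $a,b\in E$.

Consider first the problem in one variable

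$$f=0,\qquad g_1=a+\frac{x}{|\varphi'(a)|},\qquad g_2=b-\frac{x}{|\varphi'(b)|}.$$

Its $\varphi$-center is $x=0$. As this is also the $\tilde\varphi$-center, $\tilde\varphi'(a)/\varphi'(a)=\tilde\varphi'(b)/\varphi'(b)$. So $\tilde\varphi'$ is a constant multiple of $\varphi'$ on $E$, and (6.2) gives $\tilde\varphi=\varphi$.

Next, let $K>|\psi'(b)|$ and

$$p=(a,a,b)^T,\qquad d=(K,\ \psi'(b)-K,\ -\psi'(a))^T.$$

Let the columns of a $3\times2$ matrix $A$ span $d^\perp$, and take $g=Ax$, $f=p^TAx$. Since $d$ has components of both signs, $d^\perp$ contains a positive vector, so a Slater point exists. Also $X^*=\{0\}$, and $U^*$ is the nonnegative part of the line through $p$ with direction $d$.

The derivative of $\Psi$ at $p$ in direction $d$ is zero, so $p$ is the $\psi$-center. As it is also the $\tilde\psi$-center,

$$\tilde\psi'(a)\psi'(b)=\tilde\psi'(b)\psi'(a).$$

Again the derivatives are proportional, and (6.2) gives $\tilde\psi=\psi$. All subsequential limits agree, which proves (4.1.i). $\square$

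For the classical forms, the counterexamples can be made infinitely differentiable.

(6.3) **Theorem 3:** *Let a kernel family be given for $0<r\le1$ either by $\theta_r(s)=r\theta(s)$ with $\theta$ defined on $(0,\infty)$, or by $\theta_r(s)=r\theta(s/r)$. Then the primal or the dual trajectory diverges on some $C^\infty$ test problem.*

**Proof:** Put $w(t)=-t\theta'(t)>0$ for $t>0$.

Let $\theta_r=r\theta$, so that $sV_r(s)=rw(s)$. Suppose $w(s_k)\ge\kappa>0$ for some sequence $s_k\to0$. Choose $r_k\to0$ with $V_{r_k}(s_k)\le s_k^k$. This flat approach sequence has excess at least $\kappa r_k$, while primal drops are constant multiples of $r$. The primal trajectory diverges by (3.2).

If instead $w(s)\to0$ as $s\to0$, then $S_r(1)=rw[S_r(1)]=o(r)$. Thus $V_r(1)/[S_r(1)-S_r(2)]$ is unbounded, and the dual trajectory diverges by (3.4).

Now let $\theta_r(s)=r\theta(s/r)$. Then $sV_r(s)=rw(s/r)$, and dual drops are constant multiples of $r$. If $w$ is unbounded at infinity, the dual trajectory diverges by (3.4), since $V_r(1)=rw(1/r)$.

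If $w$ is bounded at infinity, then for each $k\ge2$ there are arbitrarily large $t$ with $w(t/k)\ge w(t)/2$. Otherwise $w(kt)>2w(t)$ would hold for all large $t$. Take $r_k=1/t$ for such a $t\ge k$, so large that $V_{r_k}(1/k)\le k^{-k}$. With $s_k=1/k$ we obtain a flat approach sequence of excess at least $V_{r_k}(1)/2$. The primal trajectory diverges by (3.2). $\square$

## 7. A Single Nonseparable Barrier Function

The classical form $f+rB(g)$ can be retained if separability is given up and the constraints affect the optimal value. For $s>0$ put

$$B(s)=\ln\Big(\sum_i\frac1{s_i}\Big)-\ln\Big(1+\sum_i\sqrt{s_i}\Big).$$

This function is convex, decreases in each variable, and tends to $+\infty$ at the boundary of the orthant.

(7.1) *Let (1.1) be admissible with $t^*>\inf_Cf$. Then $f+rB(g)$ has minimizers $x(r)$. They and the multipliers $u(r)=-r\nabla B(g[x(r)])$ satisfy conclusions (i) and (ii) of Theorem 1 with $\varphi(t)=\psi(t)=-2\sqrt t$.*

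The extra hypothesis holds for every nonconstant linear objective on $C=R^n$.

**Proof:** On the feasible set, $f$ grows at least linearly at infinity, because $X^*$ is bounded. Each $g_i$ has an affine majorant, so $-B(g)$ grows at most logarithmically. Hence minimizers exist. As in (2.2), $x(r)$ minimizes $f-u(r)^Tg$. With $s=g[x(r)]$,

$$u_i=\frac{\beta_r^2}{s_i^2}+\frac{\alpha_r}{\sqrt{s_i}},\qquad\beta_r^2=\frac r{\sum_j1/s_j},\qquad\alpha_r=\frac r{2+2\sum_j\sqrt{s_j}}.$$

By (2.2), $x(r)$ is a trajectory point of the family (4.3) with these coefficients.

We have $f[x(r)]-t^*\le u^Ts\le3r/2$, so $x(r)$ and $s$ stay bounded. Therefore $\alpha_r\asymp r$ and $\beta_r^2\asymp r\min_is_i$, and both tend to zero. It follows that $\max_iu_i\asymp r/\min_is_i$. By hypothesis $0\notin U^*$, so (2.3) gives $\max_iu_i\asymp1$. Hence $\min_is_i\asymp r$ and $\beta_r\asymp r$. The family is balanced, and Theorem 1 applies. $\square$

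## 8. Following a Balanced Trajectory

Finally, we show that balance costs little in the setting of Nesterov and Nemirovskii [16]. Assume that

(8.1) *problem (1.1) is admissible, $f$ is linear, $\Omega=\{x\in C:g(x)>0\}$ is open, and for some $\nu\ge1$ each $z_i=-\ln g_i$ is $C^3$ on $\Omega$ with $|D^3z_i[h,h,h]|\le2\sqrt\nu\,(D^2z_i[h,h])^{3/2}$.*

Concave quadratic constraints on $R^n$ satisfy the last condition with $\nu=1$. The standard bound for reducing the logarithmic barrier parameter from $r_0$ to $\epsilon$ is $O(\sqrt{\nu m}\,\ln(r_0/\epsilon))$ Newton steps.

Let $\omega:(0,1]\to[1,\infty)$ be nonincreasing and unbounded, with $r\omega(r)$ nondecreasing. It may grow as slowly as desired. Put $\mu=r/\omega(r)$ and

$$\theta_r(s)=-\mu\ln s+r\ln(1+r/s)-r\ln(1+\sqrt s). \tag{8.2}$$

This is a kernel family, with

$$W=sV_r(s)=\mu+\frac{r^2}{s+r}+\frac{r\sqrt s}{2(1+\sqrt s)},\qquad\mu\le W\le3r. \tag{8.3}$$

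It is balanced with $\alpha_r=\beta_r=r$. The first profile is $\varphi(s)=-\ln(1+\sqrt s)$. Since $V_r(rt)\to1/[t(1+t)]$, the quotient $S_r(u)/r$ tends to the positive root $t$ of $t(1+t)=1/u$, which is strictly decreasing in $u$. Condition (4.1.iii) follows from $su/r\le1/\omega+\sqrt u+\sqrt s$. Both profiles have infinite slope at $0$.

We use the following facts ([15], Section 4.1). Let $F$ be convex on an open convex set containing no line, tend to $+\infty$ at its boundary, and satisfy $|D^3F|\le2(D^2F)^{3/2}$ in every direction. Then its Hessian is positive definite. Let $\lambda=\sup_{h\ne0}|DF[h]|/\sqrt{D^2F[h,h]}$ be the Newton decrement at $x$.

- If $\lambda<1$, the Newton step stays in the domain, and the new decrement is at most $[\lambda/(1-\lambda)]^2$.
- If $\lambda\le1/20$, then $F(x)-\min F\le1$, and $x$ is within distance $1$ of the minimizer in the Hessian norm at the minimizer.

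(8.4) **Theorem 4:** *Assume (8.1), use the kernels (8.2), and put $F_r=(72\nu/\mu)L(\cdot,r)$. Let $r_0\le1$, and let $x^0\in\Omega$ have decrement at most $1/20$ for $F_{r_0}$. Set*

$$r_{k+1}=r_ke^{-\delta_k},\qquad\delta_k=\frac1{1000\sqrt{\nu m\,\omega(r_k)}},$$

*and obtain $x^{k+1}$ from $x^k$ by two Newton steps for $F_{r_{k+1}}$. Then:*

(i) *$x^k\in\Omega$ and $f(x^k)-t^*\le4mr_k$.*

(ii) *For $0<\epsilon<r_0$, we have $r_k\le\epsilon$ once $k\ge1000\sqrt{\nu m\,\omega(\epsilon)}\,\ln(r_0/\epsilon)$.*

(iii) *The values $g(x^k)$ and the multipliers $V_{r_k}[g_i(x^k)]$ converge to those of a maximally complementary optimal pair. Under (1.6), $x^k$ converges.*

**Proof:** Write $H(z)=\theta_r(e^{-z})$ and $\rho(t)=1/(1+e^{-t})$. By (8.3),

$$H'=W=\mu+r\rho(z+\ln r)+\tfrac r2\rho(-z/2).$$

From $0\le\rho'\le\rho$ and $|\rho''|\le\rho$, we get $-W/2\le H''\le W$ and $|H'''|\le W$.

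Fix $x$ and $h$, and put $W_i=H'(z_i)$, $q_i=D^2z_i[h,h]$ and $Q=D^2L[h,h]$. Concavity of $g_i$ gives $(Dz_i[h])^2\le q_i$. By the chain rule,

$$\tfrac12\sum W_iq_i\le Q\le2\sum W_iq_i,\qquad|D^3L[h,h,h]|\le6\sqrt\nu\sum W_iq_i^{3/2}\le12\sqrt{2\nu/\mu}\;Q^{3/2}.$$

So the quoted facts apply to $F_r$. Its domain contains no line, because $f$ is linear and $X^*$ is nonempty and bounded. The Cauchy-Schwarz inequality also gives

$$\sum W_i\,|Dz_i[h]|\le\sqrt{6mrQ}. \tag{8.5}$$

Replace $r$ by $re^{-\delta}$ at fixed $x$. Then $\mu$ and each $W_i$ are multiplied by factors in $[e^{-2\delta},1]$. The new value of $Q$ is at least $e^{-2\delta}Q/4$. By (8.5), $DL[h]$ changes by at most $2\delta\sqrt{6mrQ}$. With $\delta=\delta_k$, a decrement of at most $1/20$ therefore becomes at most

$$2e^{2\delta}\left(\tfrac1{20}+2\delta\sqrt{432\,\nu m\,\omega}\right)<\tfrac15.$$

Two Newton steps reduce this to at most $1/16$ and then $1/225$. By induction, each $x^k$ lies in $\Omega$ and has decrement at most $1/20$ for $F_{r_k}$.

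At the exact minimizer, (2.2) gives $f[x(r)]-t^*\le u^Ts\le3mr$, and $\nabla f=-\sum W_i\nabla z_i$. Apply (8.5) there with $h=x^k-x(r_k)$, for which $Q\le\mu/(72\nu)$. This yields $|f(x^k)-f[x(r_k)]|\le mr_k$ and proves (i).

Statement (ii) holds because $\omega(r_k)\le\omega(\epsilon)$ as long as $r_k>\epsilon$. Finally, $x^k$ minimizes $L(\cdot,r_k)$ up to $\mu/(72\nu)=o(r_k)$, so (iii) follows from Theorem 1(iii). $\square$

If $\omega$ were bounded, the kernels (8.2) would violate (4.1.iii). By Theorem 2, they would then no longer form a convergent family.
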